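# An Exact Penalty-Ratio Threshold for Three-Block ADMM on Regular Nonconvex QCQPs With Nearly Feasible Starts

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Sun, Kingry, and Dai solve nonconvex quadratically constrained quadratic programs (QCQPs) by a three-block alternating direction method of multipliers (ADMM) with closed-form updates. Their convergence theorem assumes bounded multipliers. This article proves that boundedness for the same iteration when the feasible set is compact and satisfies the linear independence constraint qualification. The starting point must be nearly feasible, with multipliers small relative to the penalties. The penalties must be large, in fixed ratios, and constant or slowly increasing. If a weighted squared norm of the constraint Jacobian is below $a_*\approx11.44$, the positive root of $a^3-11a^2-5a-1$, then the multipliers are bounded and the primal sequence has finite length. This norm condition can always be met by adjusting the penalty ratios. The limit is stationary when the reciprocal penalties have infinite sum, and constant penalties reach an $\epsilon$-stationary iterate in $O(\epsilon^{-2})$ steps. The threshold is exact: for every value at or above $a_*$, a three-variable problem has nonconvergent runs arbitrarily close to a solution. It is also shown that the summable schedules of the earlier theorem can produce nonstationary limits.**

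*Index Terms*—**Alternating direction method of multipliers, bounded multipliers, nonconvex optimization, quadratically constrained quadratic programming, Zames–Falb multipliers.**

## I. Introduction

Planning problems in robotics often combine discrete choices with continuous trajectories. When their data are polynomial, they can be written as nonconvex QCQPs. Sun *et al.* [1] solve such programs by duplicating the decision variable, adding slacks, and applying ADMM to the resulting bilinear problem. One iteration costs two linear solves and a projection.

The main theorem of that work, [1, Th. IV.4], asserts convergence to a stationary point when the multipliers are bounded and the penalties satisfy two summability conditions. It leaves two difficulties. First, boundedness is assumed of the run and is not derived from the problem. Second, the proof shows that the primal steps vanish, whereas stationarity requires control of these steps multiplied by the penalty. This article addresses both difficulties without changing the primal or dual updates.

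### A. Related Work

Earlier analyses of ADMM with nonconvex constraints obtain stationarity under convergence assumptions on the generated sequences [2], [3]. Results that derive multiplier bounds usually rely on a smooth block whose constraint matrix satisfies a range or rank condition. This approach covers linear coupling [4], multiaffine coupling [5], [6], and more general nonlinear coupling [7], [8]. It does not apply to [1], where the last block is a sign-constrained slack that is absent from most of the coupling equations.

Two recent results are closest to ours. Lin *et al.* [9] obtain bounded multipliers, $O(\epsilon^{-2})$ complexity, and sequential convergence for fixed-penalty ADMM with nonsmooth blocks, using subtransversality and the Kurdyka–Łojasiewicz property. Their setting has two blocks and linear coupling. Liu *et al.* [10] reach similar conclusions for nonlinear equality constraints under uniform linear independence. Their method is a one-block linearized augmented Lagrangian method with a proximal term. Other approaches change the iteration, for example by dual descent [11] or interior-point terms [12].

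A third block is a real obstacle. Direct three-block ADMM can diverge on convex problems [13], even when the third block is a slack [14]. Rapidly growing penalties are also known to stall first-order quadratic penalty methods [15].

Our proof uses the multipliers of O'Shea, Zames, and Falb [16], [17]. Such control-theoretic tools were applied to optimization algorithms in [18] and to convex two-block ADMM in [19]. The strategy of bounding cumulative dual ascent and adding a residual to the merit function also appears in [9]. The finite-length argument follows [20], [21].

### B. Contribution

We consider QCQPs whose feasible set is compact and satisfies the linear independence constraint qualification (LICQ). The three penalties are kept in fixed ratios. The contribution has three parts.

1. If the weight $\bar a$ defined in (2.4) is below $a_*$, multiplier boundedness becomes a conclusion. Theorem IV.7 proves it for nearly feasible starts with small scaled multipliers and for large, constant or slowly increasing penalties. It also gives finite length, a complexity bound, and a Karush–Kuhn–Tucker (KKT) limit when the reciprocal penalties have infinite sum. It needs no second-order condition, strict complementarity, or proximity to a KKT point.
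2. The constant $a_*$ is exact for this class, including the endpoint (Theorem V.1).
3. The stationarity claim of [1, Th. IV.4] fails for the schedules stated there (Proposition V.2). Corollary IV.8 gives a valid conditional statement for arbitrary starting points.

To our knowledge, no earlier result derives multiplier bounds for this iteration or identifies its threshold.

Section II normalizes the problem, and Section III rewrites the iteration in terms of residuals. Section IV proves convergence, Section V gives the counterexamples, and Section VI concludes.

### C. Preliminaries

Vector norms are Euclidean, matrix norms are spectral, and $\|v\|_Y^2=v^TYv$. The letters $c$ and $C$ denote positive constants that may change from line to line.

On two-sided sequences, $z$ is the forward shift, $(zU)_k=U_{k+1}$. We write
$$D=1-z^{-1},\qquad t=2-z-z^{-1},\qquad \langle U,V\rangle=\sum_kU_k^TV_k .$$
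The same letters denote the symbols of these operators at $z=e^{i\omega}$, where
$$|D|^2=t\in[0,4],\qquad D=\tfrac t2+i\sin\omega,\qquad D^2=\tfrac{t^2}{2}-t+it\sin\omega. \tag{1.1}$$

We use the Łojasiewicz inequality [20] in the following form, which follows from the local form by a finite covering. Given a real polynomial $\ell$, a compact set, and a number $\ell_*$, there are $\theta\in[1/2,1)$ and $C$ such that $|\ell-\ell_*|^\theta\le C\|\nabla\ell\|$ at all points of the set where $|\ell-\ell_*|$ is sufficiently small.

## II. Problem Formulation and Conversion

### A. The QCQP and Its Splitting

For symmetric $n\times n$ matrices $A_0,A_i,B_j$, consider
$$\min_x\ x^TA_0x\quad\text{s.t.}\quad x^TA_ix=c_i\ (i\in\mathcal E),\quad x^TB_jx\le d_j\ (j\in\mathcal I). \tag{2.1}$$
Let $\mathcal F$ be its feasible set. The splitting of [1] is
$$\min_{x,y,s}\ x^TA_0y\quad\text{s.t.}\quad x^TA_iy=c_i,\quad x^TB_jy+s_j=d_j,\quad x=y,\quad s\ge0. \tag{2.2}$$
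The three groups of equations carry multipliers $\mu,\lambda,\nu$ and penalties $\rho_1^r,\rho_2^r,\rho_3^r$, where $r$ is the iteration index. Throughout,
$$(\rho_1^r,\rho_2^r,\rho_3^r)=(\kappa_1,\kappa_2,1)\,\rho^r$$
with fixed $\kappa_1,\kappa_2>0$.

### B. Conversion to a Single Penalty

Multiply the first two groups of equations by $\sqrt{\kappa_1}$ and $\sqrt{\kappa_2}$, and rescale $s$ accordingly. Put $\pi=(\mu/\sqrt{\kappa_1},\lambda/\sqrt{\kappa_2})$. These substitutions leave the sequences $x^r$ and $y^r$ unchanged.

Let $G_1,\dots,G_m$ be the scaled constraint matrices and $g_0$ the scaled right-hand side. Let $J(y)$ have rows $(G_jy)^T$, and define
$$g(x,y)=J(y)x-g_0=J(x)y-g_0,\qquad S(\pi)=A_0+\sum_j\pi_jG_j .$$
Pad $s$ with zeros, so that it lies in $\mathcal K=\{0\}^{\mathcal E}\times\mathbb R_+^{\mathcal I}$. The dual cone is $\mathcal K^*=\mathbb R^{\mathcal E}\times\mathbb R_+^{\mathcal I}$. With $h=g(x,y)+s$ and $e=x-y$, the augmented Lagrangian is
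$$\mathcal L_\rho=x^TA_0y+\pi^Th+\nu^Te+\frac\rho2\left(\|h\|^2+\|e\|^2\right). \tag{2.3}$$

The *weight* of the problem is
$$\bar a=\max_{x\in\mathcal F}\|J(x)\|^2=\max_{x\in\mathcal F}\lambda_{\max}\Big(\kappa_1\sum_iA_ixx^TA_i+\kappa_2\sum_jB_jxx^TB_j\Big). \tag{2.4}$$
For compact $\mathcal F$, it can be made arbitrarily small by decreasing $\kappa_1$ and $\kappa_2$.

Let $a_*\in(11.4,11.5)$ be the unique positive root of
$$\Pi(a)=a^3-11a^2-5a-1 .$$
This number is the fourth power of the tribonacci constant. Put $t_*=4a_*/(a_*+1)^2$, so that $0<t_*<0.3$.

## III. Algorithm: Framework and Procedures

In this notation, Algorithm 1 of [1] is
$$\begin{aligned}
x^{r+1}&=\arg\min_x\mathcal L_{\rho^r}(x,y^r,s^r,\pi^r,\nu^r),\\
y^{r+1}&=\arg\min_y\mathcal L_{\rho^r}(x^{r+1},y,s^r,\pi^r,\nu^r),\\
s^{r+1}&=\arg\min_{s\in\mathcal K}\mathcal L_{\rho^r}(x^{r+1},y^{r+1},s,\pi^r,\nu^r),\\
\pi^{r+1}&=\pi^r+\rho^rh^{r+1},\qquad \nu^{r+1}=\nu^r+\rho^re^{r+1}.
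\end{aligned} \tag{3.1}$$
Each subproblem is strongly convex. An iterate is *admissible* if $s\in\mathcal K$, $\pi\in\mathcal K^*$, and $\pi^Ts=0$. The slack and multiplier updates make every iterate with $r\ge1$ admissible. The updates do not use $x^0$, so one may take $x^0=y^0$.

### A. Residual Form of the Updates

Define
$$p=\frac{S(\pi)y+\nu}{\rho},\qquad q=\frac{S(\pi)x-\nu}{\rho},\qquad Z=(h,e,p,q),\qquad R_r=\|Z^r\|.$$
At an admissible iterate, the KKT residual of (2.2) is
$$\operatorname{Res}_r=\|(h^r,e^r,\rho^rp^r,\rho^rq^r)\| .$$
It is at most $\rho^rR_r$ when $\rho^r\ge1$. It vanishes exactly when $h=0$, $x=y$, $\nu=0$, and $S(\pi)x=0$. Hence the stationary points of (2.2) correspond to the KKT points of (2.1).

Consider one step from an admissible iterate, and mark the new quantities by $+$. Put $S=S(\pi)$, $w=\pi/\rho-s$, and $\psi=\operatorname{Proj}_{\mathcal K^*}$. Let $\Delta x=x^+-x$, $\Delta y=y^+-y$, and $\hat h=g(x^+,y^+)+s$. Then $\pi/\rho=\psi(w)$ and $\pi^+/\rho=\psi(w+\hat h)$. The optimality conditions in (3.1) give
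$$\begin{aligned}
&p+J(y)^T\big(h+J(y)\Delta x\big)+e+\Delta x=0,\\
&q+S\Delta x/\rho+J(x^+)^T\hat h-e^+=0,\\
&\hat h=h+J(y)\Delta x+J(x^+)\Delta y,\qquad e^+=e+\Delta x-\Delta y,\\
&h^+=\psi(w+\hat h)-\psi(w),\qquad s^+-s=h^+-\hat h,\\
&p^+=(\rho/\rho^+)\big(p+S\Delta y/\rho+J(y^+)^Th^++e^+\big),\\
&q^+=(\rho/\rho^+)\big(q+S\Delta x/\rho+J(x^+)^Th^+-e^+\big).
\end{aligned} \tag{3.2}$$

### B. The Frozen Recursion

Fixing the Jacobian and the penalty in (3.2), and dropping $S/\rho$, gives
$$\begin{aligned}
&p_{k-1}+J^T(h_{k-1}+J\Delta x_k)+e_{k-1}+\Delta x_k=0,\\
&q_{k-1}+J^T\hat h_k-e_k=0,\\
&\hat h_k=h_{k-1}+J(\Delta x_k+\Delta y_k),\qquad e_k=e_{k-1}+\Delta x_k-\Delta y_k,\\
&w_k=w_{k-1}+\hat h_k,\qquad h_k=\psi(w_k)-\psi(w_{k-1}),\\
&p_k=p_{k-1}+J^Th_k+e_k,\qquad q_k=q_{k-1}+J^Th_k-e_k .
\end{aligned} \tag{3.3}$$
Here we allow any coordinatewise map $\psi$ whose components are nondecreasing and 1-Lipschitz. The recursion is still nonlinear, so it retains changes of the active set.

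Since $I+J^TJ\succeq I$, one step is a globally Lipschitz map of $(Z,w)$. It also satisfies $\|Z_k\|+\|\hat h_k\|\le C\|Z_{k-1}\|$. Both constants depend only on a bound for $\|J\|$.

## IV. Convergence Analysis

We first bound the total dual ascent in (3.3), and then transfer the bound to finite blocks of the true iteration. The assumption on the problem is the following.

*Assumption IV.1:* The set $\mathcal F$ is nonempty and compact. At each of its points, the gradients of the equality constraints and the active inequality constraints are linearly independent.

For $a\ge0$, write $b=a-1$ and define
$$Q_a=3a+1+abD^2,\qquad H_a=\frac{4a+b^2D^2}{DQ_a},$$
$$\chi_a(t)=4(3a+1)-8abt+b(a+1)^2t^2 .$$
The function $H_a$ will describe the response of the slack to the multiplier along an eigenvector of $JJ^T$. We pair it with
$$M=(t-t_*)^2+6(4-t)(1+z),$$
which is a Laurent polynomial with powers from $z^{-2}$ to $z^2$.

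*Lemma IV.2:* Let $1\le a_0<a_*$. Uniformly for $a\in[0,a_0]$, the function $1/Q_a$ has a power series in $z^{-1}$ with geometrically decaying coefficients. Moreover, there is $c>0$ such that
$$\operatorname{Re}(MH_a)\ge ca\qquad(0\le a\le a_0,\ |z|=1,\ z\ne1).$$

*Proof:* For $a\in\{0,1\}$, $Q_a$ is a nonzero constant. For $a>1$, its zeros in $D$ are nonzero and purely imaginary. For $0<a<1$, they are real with $D^2>4$. In all cases, there is no zero with $|z^{-1}|=|1-D|\le1$. Compactness of $[0,a_0]$ gives a common larger disc without zeros, and Cauchy's estimate proves the first claim.

Put $\varphi_a(t)=a\chi_a(t)-b(a+1)^2t$. Expanding with (1.1) and $(1+z)D=2i\sin\omega$ gives
$$2|Q_a|^2\operatorname{Re}H_a=\varphi_a(t),\qquad 2|Q_a|^2\operatorname{Re}\big((1+z)H_a\big)=(4-t)\,a\chi_a(t).$$
Since $|Q_a|$ is bounded, it suffices to prove $F\ge ca$ for $t\in[0,4]$, where
$$F=6(4-t)^2a\chi_a(t)+(t-t_*)^2\varphi_a(t).$$

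*Case $0\le a\le1$.* Both $\chi_a$ and $\varphi_a$ are concave in $t$. We have $\varphi_a(0)\ge0$ and
$$\varphi_a(4)=4(a^2-a+1)(4a^2-a+1)\ge45/16,$$
so $\varphi_a(t)\ge0.7t$. Furthermore,
$$\chi_a(0)\ge4,\qquad \chi_a(2)=4a(a^2-3a+6)\ge0,$$
$$a\chi_a(4)=4a^2(2a-1)^2+24a^2-12a\ge-3/2 .$$
Concavity gives $F\ge108a$ on $[0,1]$ and $F\ge0.7^3$ on $[1,2]$. On $[2,4]$, it gives
$$F\ge0.7\,t\,(t-0.3)^2-4.5(4-t)^2(t-2).$$
The right side is at least $4-3.6$ on $[2,2.2]$. It is at least $5.55-16/3$ on $[2.2,4]$, because $(4-t)^2(t-2)\le32/27$ there. Thus $F\ge a/5$ throughout.

*Case $1\le a\le a_0$.* For $a>1$, completing the square gives
$$\chi_a(t)=b(a+1)^2\big[(t-\tau)^2+\tau^2\vartheta\big],\qquad \tau=\frac{4a}{(a+1)^2},\qquad \vartheta=\frac{-\Pi(a)}{4a^2b}. \tag{4.1}$$
We have $-\Pi(a)=(a_*-a)\big(a^2+(a_*-11)a+1/a_*\big)$ and $4b(a_*-a)\le a_*^2$. Therefore,
$$\vartheta\ge\frac{a_*-a}{4b}\ge\Big(\frac{a_*-a}{a_*}\Big)^2 .$$
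On the other hand,
$$0\le1-\frac{t_*}{\tau}=\frac{(a_*-a)(aa_*-1)}{a(a_*+1)^2}\le\frac{a_*-a}{a_*}.$$
Hence $\tau^2\vartheta\ge(\tau-t_*)^2$, and (4.1) yields
$$\chi_a(t)>0,\qquad 2\chi_a(t)\ge b(a+1)^2(t-t_*)^2 .$$
Both inequalities also hold for $a=1$, where $\chi_a=16$. Finally,
$$6(4-t)^2+(t-t_*)^2\ge\tfrac67(4-t_*)^2>11,$$
so $F\ge(11a-2t)\chi_a(t)>0$. Compactness of $[1,a_0]\times[0,4]$ completes the proof. ■

The next lemma shows that the nonlinearity contributes the opposite sign. It is a Zames–Falb inequality [16], [17], written for increments.

*Lemma IV.3:* Let $\psi$ be as in (3.3), and let $w_k$ be constant for $k\le0$ and for $k\ge l$. Put $u_k=\psi(w_k)$ and $s_k=u_k-w_k$. Then $\langle Du,MDs\rangle\le0$.

*Proof:* Expansion gives $tM=\sum_{0<|j|\le3}m_j(1-z^j)$, where
$$m_1=3-8t_*+t_*^2,\quad m_{-1}=m_1+18,\quad m_{\pm2}=2t_*,\quad m_3=7,\quad m_{-3}=1 .$$
These numbers are positive, and $\sum_jjm_j=0$. Define
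$$\Psi(w)=\sum_i\int_0^{w_i}\psi_i(v)\big(\psi_i'(v)-1\big)\,dv .$$
Since $\psi_i$ is nondecreasing and $\psi_i'\le1$ almost everywhere,
$$\Psi(w_{k+j})-\Psi(w_k)\le u_k^T(s_{k+j}-s_k).$$
Summation by parts, with $(1-z)D=t$, now gives
$$\langle Du,MDs\rangle=-\sum_jm_j\sum_ku_k^T(s_{k+j}-s_k)\le-\sum_jjm_j\big(\Psi(w_l)-\Psi(w_0)\big)=0.\qquad■$$

*Lemma IV.4:* Let $1\le a_0<a_*$, $\sigma>0$, and $\|J\|^2\le a_0$. Let $\mathcal A$ be an index set such that $\psi_j\equiv0$ for $j\notin\mathcal A$, and $\|J^Tv\|\ge\sigma\|v\|$ for all $v$ supported on $\mathcal A$. There is $\Gamma=\Gamma(a_0,\sigma)\ge1$ such that every solution of (3.3) satisfies
$$\sup_{k\ge0}\|Z_k\|^2+\sum_{k\ge1}\big(\|h_k\|^2+\|e_k\|^2\big)\le\Gamma\|Z_0\|^2 .$$

*Proof:* Constants in this proof depend only on $a_0$ and $\sigma$.

*Step 1: Elimination of the primal steps.* For $k\ge1$, put $U_k=h_k$ and $V_k=h_k-\hat h_k$, and set both to zero for $k\le0$. These are the increments of $\psi(w_k)$ and of $\psi(w_k)-w_k$. Put $\gamma_k=(p_k+q_k)/2$, with $\gamma_k=\gamma_0$ for $k<0$. Then $D\gamma=J^TU$.

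The second and last lines of (3.3) give
$$q_k=J^TV_k\quad(k\ge1),\qquad e_k=J^T(U-DV)_k\quad(k\ge2). \tag{4.2}$$
The first line gives
$$(J^TJ-I)\Delta y_k=p_k-q_k=2(\gamma_k-J^TV_k).$$
For $k\ge2$, the third line gives $2J\Delta y_k=(DU-V-JDe)_k$. Let $A=JJ^T$, multiply this identity by $A-I$, and substitute the preceding ones. For $k\ge3$, we obtain
$$\big[3A+I+A(A-I)D^2\big]V=4J\gamma+(A-I)^2DU. \tag{4.3}$$

Let $Y=4(3J^TJ+I)^{-1}$. Let $\tilde H$ be the filter that acts on the eigenspace of $A$ with eigenvalue $a$ through the symbol
$$H_a-\frac{4a}{(3a+1)D}=-\frac{b(a+1)^2D}{(3a+1)Q_a}.$$
By Lemma IV.2, it is causal and has a uniformly summable kernel. Define $\varepsilon$ by
$$V=JY\gamma+\tilde HU+\varepsilon. \tag{4.4}$$
By (4.3), $[3A+I+A(A-I)D^2]\varepsilon=0$ for $k\ge3$. Also, $\|\varepsilon_k\|\le C\|Z_0\|$ for $k\le2$. Lemma IV.2 therefore gives
$$\sum_{k\ge-1}\|\varepsilon_k\|^2\le C\|Z_0\|^2 .$$

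*Step 2: A finite-horizon inequality.* Let $m_0=M(1)>0$, and write $M=m_0(1-D/2)+M'D$ with a Laurent polynomial $M'$. Then (4.4) becomes
$$MV=m_0JY(1-D/2)\gamma+TU+M\varepsilon,\qquad T=JYJ^TM'+M\tilde H .$$
The filter $T$ has a summable kernel and looks at most two steps ahead. Its symbol at the eigenvalue $a$ is
$$MH_a-\frac{4am_0}{3a+1}\Big(\frac1D-\frac12\Big).$$
The second term is purely imaginary on the unit circle.

Let $U^l$ and $V^l$ be the truncations to $k\le l$, and put $E_l=\sum_{k\le l}\|U_k\|^2$. Each $U_k$ is supported on $\mathcal A$, so Parseval's identity and Lemma IV.2 give
$$\langle U^l,TU^l\rangle\ge c\sum_{k\le l}\|J^TU_k\|^2\ge c\sigma^2E_l .$$
Since $D\gamma=J^TU$, the first term in $MV$ telescopes:
$$\langle U^l,JY(1-D/2)\gamma\rangle=\tfrac12\big(\|\gamma_l\|_Y^2-\|\gamma_0\|_Y^2\big).$$
Lemma IV.3, applied to $w_k$ held constant outside $[0,l]$, gives $\langle U^l,MV^l\rangle\le0$. Replacing $MV^l$ by $MV$, or $TU^l$ by $TU$, changes only the terms $k=l-1,l$ of these inner products. Consequently,
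$$cE_l\le C\|Z_0\|^2+C\|Z_0\|\sqrt{E_l}+C\big(\|U_{l-1}\|+\|U_l\|\big)\sup_k\big(\|U_k\|+\|V_k\|\big). \tag{4.5}$$

*Step 3: Removal of the terminal term.* Suppose first that $\psi$ is bounded. Then $U$ is bounded, and so is $\gamma_k=\gamma_0+J^T(\psi(w_k)-\psi(w_0))$. By (4.4), $V$ is bounded as well. Thus (4.5) gives $E_\infty<\infty$, so $U_l\to0$. Letting $l\to\infty$ in (4.5) yields
$$E_\infty\le C\|Z_0\|^2, \tag{4.6}$$
where $C$ does not depend on the bound for $\psi$.

For general $\psi$ and a given $l$, clip the argument of each $\psi_j$ to an interval containing all coordinates of $w_0,\dots,w_l$. The new map is bounded, satisfies the same hypotheses, and produces the same first $l$ steps. Hence $E_l\le C\|Z_0\|^2$ for every $l$, which proves (4.6) in general.

*Step 4: The remaining components.* The hypotheses on $\psi$ give $U_k^TV_k\le0$. Summing over $k\le l$ and using (4.4) and (4.6), we find
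$$0\ge\tfrac12\big(\|\gamma_l\|_Y^2-\|\gamma_0\|_Y^2\big)-C\|Z_0\|^2 .$$
Thus $\|\gamma_k\|\le C\|Z_0\|$. The same bound follows for $V_k$, $q_k$, and $p_k=2\gamma_k-q_k$. Finally, $DV=JYJ^TU+D\tilde HU+D\varepsilon$ has squared sum at most $C\|Z_0\|^2$. By (4.2), so does $e$. ■

We now return to (3.1). For the rest of this section, Assumption IV.1 holds and $\bar a<a_*$. Fix $a_0\in[1,a_*)$ with $a_0>\bar a$.

There are $\eta,\sigma>0$ such that, whenever $\operatorname{dist}(y,\mathcal F)\le2\eta$, we have $\|J(y)\|^2\le a_0$ and
$$\|J(y)^Tv\|\ge\sigma\|v\|\quad\text{for $v$ supported on }\mathcal A(y)=\mathcal E\cup\{j\in\mathcal I:g_j(y,y)\ge-\eta\}.$$
Otherwise, letting $\eta,\sigma\to0$ would produce a feasible point violating LICQ. Let $\Gamma=\Gamma(a_0,\sigma)$.

*Lemma IV.5:* There is $\delta_0>0$ with the following property. Every admissible iterate with $\rho\ge1$, $\operatorname{dist}(y,\mathcal F)\le2\eta$, and $R\le\delta_0$ satisfies
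$$\operatorname{dist}(y,\mathcal F)<\eta,\qquad s_j\ge\eta/2\ \ (j\notin\mathcal A(y)),\qquad \|(\pi,\nu)\|\le C(1+\rho R).$$
If $\rho^+\ge\rho$, the next step satisfies
$$\|\Delta x\|+\|\Delta y\|+\|s^+-s\|+\|\hat h\|+R^+\le CR, \tag{4.7}$$
$$R^2\le C\big(\|h\|^2+\|e\|^2+\|\Delta x\|^2+\|\Delta y\|^2\big). \tag{4.8}$$

*Proof:* We have $\|g(y,y)+s\|=\|h-J(y)e\|\le CR$. The function $\operatorname{dist}(-g(y,y),\mathcal K)$ has a positive minimum on the compact shell $\eta\le\operatorname{dist}(y,\mathcal F)\le2\eta$. These two facts give the first two claims for small $\delta_0$.

By complementarity, $\pi$ is supported on $\mathcal A(y)$. For $\bar y=(x+y)/2$,
$$A_0\bar y+J(\bar y)^T\pi=\rho(p+q)/2,\qquad \|J(\bar y)^T\pi\|\ge(\sigma-CR)\|\pi\| .$$
This bounds $\pi$, and the identity $\nu=\rho p-S(\pi)y$ then bounds $\nu$. In particular, $\|S(\pi)\|/\rho\le C(1/\rho+R)$. Solving (3.2) successively for $\Delta x$ and $\Delta y$ gives (4.7). Solving its first two lines for $p$ and $q$ gives (4.8). ■

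Call an index $r$ *$\delta$-regular* if its iterate is admissible and
$$\operatorname{dist}(y^r,\mathcal F)\le\eta,\quad R_r\le\delta,\quad \rho^r\ge1/\delta,\quad \rho^k\le\rho^{k+1}\le(1+\delta)\rho^k\ \ (k\ge r).$$
Let $\mathcal L^r$ denote (2.3) at iterate $r$ with penalty $\rho^r$.

*Lemma IV.6:* There are an integer $N$ and constants $\delta_1,C_1,C_2>0$ with the following property. Put $\Phi^r=\mathcal L^r+C_1\rho^rR_r^2$. If $r$ is $\delta_1$-regular, then the iterates $r,\dots,r+N$ satisfy the hypotheses of Lemma IV.5, $\rho^{r+N}\le2\rho^r$, and
$$R_{r+k}^2\le2\Gamma R_r^2\qquad(0\le k\le N), \tag{4.9}$$
$$\Phi^{r+N}\le\Phi^r-\frac{\rho^r}{2C_1}\sum_{k=0}^{N-1}R_{r+k}^2, \tag{4.10}$$
$$R_{r+N}\le\tfrac14R_r+C_2/\rho^r. \tag{4.11}$$

*Proof:* Let $N$ be arbitrary for now, and let $r$ be $\delta$-regular with $\delta$ small depending on $N$. Only constants carrying a subscript $N$ may depend on $N$. Take $\delta$ small enough that $(1+\delta)^N\le2$.

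*Step 1: Comparison with the frozen recursion.* By induction with (4.7), Lemma IV.5 applies throughout the block, and $R_{r+k}\le C^kR_r$. Hence every Jacobian in (3.2) is within $C_N\delta$ of $J=J(y^r)$, and $\|S\|/\rho\le C_N\delta$.

The change of penalty also rescales $w$. By complementarity, each coordinate of $w^+$ equals the same coordinate of $w+\hat h$ multiplied by $1$ or by $\rho/\rho^+$. Let $\Lambda_k$ be the product of the first $k$ of these diagonal factors, and put $\tilde w_k=\Lambda_k^{-1}w^{r+k}$. The projection $\psi$ commutes with positive diagonal matrices, so
$$\tilde w_{k+1}=\tilde w_k+\Lambda_k^{-1}\hat h,\qquad h^{r+k+1}=\Lambda_k\big(\psi(\tilde w_{k+1})-\psi(\tilde w_k)\big).$$
Here $\hat h$ belongs to the step from $r+k$, and $\|\Lambda_k^{\pm1}-I\|\le C_N\delta$.

For $j\notin\mathcal A(y^r)$, the $j$th coordinate of $\tilde w$ starts at or below $-\eta/2$ and remains negative throughout the block. We may therefore replace these $\psi_j$ by zero.

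It follows that $(Z^{r+k},\tilde w_k)$ obeys the one-step map (3.3) with additive errors at most $C_N\delta R_r$. That map is Lipschitz. Its exact solution from $(Z^r,w^r)$ therefore satisfies $\|Z^{r+k}-Z_k\|\le C_N\delta R_r$ for $k\le N$. For small $\delta$, Lemma IV.4 gives
$$\max_{0\le k\le N}R_{r+k}^2+\sum_{k=1}^N\big(\|h^{r+k}\|^2+\|e^{r+k}\|^2\big)\le2\Gamma R_r^2. \tag{4.12}$$
This proves (4.9).

Every index in the block is $\sqrt{2\Gamma}\,\delta$-regular. After decreasing $\delta$, we can apply (4.12) from each of these indices. With $\Sigma=\sum_{k=0}^{N-1}R_{r+k}^2$, averaging gives
$$R_{r+N}^2\le2\Gamma\Sigma/N. \tag{4.13}$$

*Step 2: Descent.* As in [1], strong convexity of the subproblems and the dual updates give
$$\mathcal L^{k+1}-\mathcal L^k\le-\frac{\rho^k}{2}\big(\|x^{k+1}-x^k\|^2+\|y^{k+1}-y^k\|^2\big)+\frac{\rho^k+\rho^{k+1}}2\big(\|h^{k+1}\|^2+\|e^{k+1}\|^2\big).$$
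Sum over the block and use (4.8) and (4.12). With $C_1$ independent of $N$, we obtain
$$\mathcal L^{r+N}-\mathcal L^r\le-\rho^r\Sigma/C_1+C_1\rho^rR_r^2. \tag{4.14}$$
Together with (4.13), this proves (4.10) whenever $N\ge8\Gamma C_1^2$.

*Step 3: Contraction.* Lemma IV.5 gives $|\mathcal L^k-(x^k)^TA_0y^k|\le C(R_k+\rho^kR_k^2)$. By (4.7), the objective changes by at most $C\sqrt{N\Sigma}$ over the block. Thus (4.9) and (4.14) imply
$$\rho^r\Sigma\le C\sqrt{N\Sigma}+C\rho^rR_r^2 .$$
Hence $\Sigma\le C\big(R_r^2+N/(\rho^r)^2\big)$, and (4.13) gives
$$R_{r+N}^2\le CR_r^2/N+C/(\rho^r)^2 .$$
This is (4.11) for large $N$. Fix such an $N\ge8\Gamma C_1^2$, and then choose $\delta_1$. ■

These lemmas yield the main result.

*Theorem IV.7:* Suppose that Assumption IV.1 holds and $\bar a<a_*$. There are $\delta,C>0$, depending only on the problem data and on $\kappa_1,\kappa_2$, with the following property. Let
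$$\rho^0\ge1/\delta,\qquad \rho^r\le\rho^{r+1}\le(1+\delta)\rho^r\quad(r\ge0),$$
and start (3.1) at an admissible iterate with $\operatorname{dist}(y^0,\mathcal F)\le\delta$ and $R_0\le\delta$. Put $\Theta=1+\rho^0R_0$. Then:

1. The multipliers satisfy $\sup_r\|(\pi^r,\nu^r)\|\le C\Theta$.
2. For every $l\ge1$,
$$\min_{r<l}\operatorname{Res}_r^2\le\frac{C\Theta}{\sum_{r<l}1/\rho^r}.$$
In particular, a constant penalty $\rho$ gives $\operatorname{Res}_r\le\epsilon$ within $\lceil C\Theta\rho\,\epsilon^{-2}\rceil$ iterations.
3. The sequence $(x^r,y^r,s^r)$ has finite length and converges to a feasible point $(x^*,x^*,s^*)$ of (2.2).
4. If $\sum_r1/\rho^r=\infty$, then $x^*$ is a KKT point of (2.1). If the penalties are bounded, the multipliers also converge and $\operatorname{Res}_r\to0$.

*Proof:* Choose $\delta\le\min\{\delta_1,\eta,\delta_1/(2C_2)\}$. By (4.11) and Lemma IV.5, every index $jN$ is $\delta_1$-regular. At these indices,
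$$\rho^{r+N}R_{r+N}\le\tfrac12\rho^rR_r+2C_2 .$$
With (4.9), this gives $\sup_r\rho^rR_r\le C\Theta$. Claim 1 now follows from Lemma IV.5.

The same bounds give $|\Phi^r|\le C\Theta$. Summing (4.10) yields
$$\sum_r\rho^rR_r^2\le C\Theta. \tag{4.15}$$
Since $\operatorname{Res}_r^2/\rho^r\le\rho^rR_r^2$, claim 2 follows.

For claim 3, let $\Phi^{jN}\downarrow\ell_*$ and put $\phi_j=\Phi^{jN}-\ell_*$. If some $\phi_j$ is zero, then (4.10) shows that $R_r$ eventually vanishes. Suppose instead that all $\phi_j$ are positive.

Write $s_i=\varsigma_i^2$ for $i\in\mathcal I$, and consider the polynomial
$$\ell(x,y,\varsigma,\pi,\nu)=x^TA_0y+\pi^T\big(g(x,y)+s\big)+\nu^T(x-y).$$
At an admissible iterate, $\pi_i\varsigma_i=0$, so $\|\nabla\ell\|=\operatorname{Res}_r\le\rho^rR_r$. The iterates lie in a compact set. Moreover, $|\Phi^r-\ell|\le C\rho^rR_r^2$, which tends to zero by (4.15).

The Łojasiewicz inequality therefore applies at $r=jN$ for large $j$. With constants that may now depend on the run,
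$$\phi_j\le C(\rho^rR_r)^{1/\theta}+C(\rho^rR_r)^2\le C(\rho^rR_r)^{1/\theta}.$$
The last step uses $1/\theta\le2$ and the boundedness of $\rho^rR_r$. By concavity and (4.10),
$$\phi_j^{1-\theta}-\phi_{j+1}^{1-\theta}\ge(1-\theta)\phi_j^{-\theta}(\phi_j-\phi_{j+1})\ge cR_{jN}.$$
Summing and using (4.9), we obtain $\sum_rR_r<\infty$ in either case. Finite length follows from (4.7), and the limit is feasible because $(h^r,e^r)\to0$.

If $\sum_r1/\rho^r=\infty$, then (4.15) gives a subsequence on which $\operatorname{Res}_r\to0$. The multipliers converge along a further subsequence, and their limit satisfies the KKT conditions at $x^*$. If the penalties are bounded, then $\operatorname{Res}_r\le\rho^rR_r\to0$, and the multiplier increments $\rho^r(h^{r+1},e^{r+1})$ are summable. ■

*Remark 1:* Take any $x^0=y^0$ sufficiently close to $\mathcal F$, with $s^0=\operatorname{Proj}_{\mathcal K}(-g(y^0,y^0))$ and zero multipliers. Then $R_0\le C(\operatorname{dist}(y^0,\mathcal F)+1/\rho^0)$, so the theorem applies for all large $\rho^0$. Some restriction on the start is unavoidable: $y^0=\nu^0=0$ gives $x^r=y^r=0$ for all $r\ge1$, even if the origin is infeasible.

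*Remark 2:* If $\mathcal I=\emptyset$, the condition $\bar a<a_*$ can be dropped. Here $\psi$ is the identity, $V=0$, and $A\succeq\sigma^2I$. Differencing (4.3) gives $[4A+(A-I)^2D^2]U=0$ for $k\ge4$. Any zero of $4a+b^2D^2$ is nonzero and purely imaginary, so $U$ decays geometrically by the first argument in Lemma IV.2. With (4.2) and $D\gamma=J^TU$, this proves the bound of Lemma IV.4 for every finite $a_0$. The later proofs use the threshold only through that bound.

For arbitrary starting points, a weak form of the multiplier assumption in [1] is enough.

*Corollary IV.8:* Suppose that Assumption IV.1 holds and $\bar a<a_*$. Let $\rho^r\uparrow\infty$, $\rho^{r+1}/\rho^r\to1$, and $\sum_r1/\rho^r=\infty$. Start (3.1) anywhere. Suppose that, along some subsequence, $y^r$ is bounded and
$$\|(\pi^{r-1},\nu^{r-1})\|+\|(\pi^r,\nu^r)\|=o(\rho^r).$$
Then the whole multiplier sequence is bounded, and the primal sequence converges with finite length to a stationary point of (2.2).

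*Proof:* Along the subsequence, the dual updates give $(h^r,e^r)\to0$. The definitions of $p$ and $q$ then give $R_r\to0$. Every cluster point of $y^r$ along this subsequence is feasible, so $\operatorname{dist}(y^r,\mathcal F)\to0$ along it. Apply Theorem IV.7 from a sufficiently late index of the subsequence. ■

## V. Sharpness Results

Two constructions show that the restrictions on the weight and on the penalty schedule cannot be removed.

### A. Exactness of the Threshold

*Theorem V.1:* For every $a\ge a_*$, there is a three-variable QCQP that satisfies Assumption IV.1, has weight $\bar a=a$ for $\kappa_1=\kappa_2=1$, and has the following property. For every constant penalty $\rho>0$ and every $\delta>0$, some admissible start with $\operatorname{dist}(y^0,\mathcal F)\le\delta$ and $R_0\le\delta$ produces a bounded primal-dual sequence whose primal part does not converge.

*Proof:* In (4.1), we now have $-1<\vartheta\le0$ and $0<\tau<1$. Thus $\chi_a$ has a root $t\in(0,1)$. Choose $\omega$ with $2-2\cos\omega=t$, and let $D=1-e^{-i\omega}$. Define $a_1,a_2>0$ and $W$ by
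$$a_1+a_2=a,\qquad 4a_1=bt^2a_2,\qquad W=a_1+a_2D^2 .$$
We first verify that
$$4W=bD^2(1-W). \tag{5.1}$$
This equation reads
$$ba_2D^4+\big(4a_2+b(a_1-1)\big)D^2+4a_1=0 .$$
By (1.1), $D^4+(2t-t^2)D^2+t^2=0$. It therefore suffices to check that $4a_2+b(a_1-1)=ba_2(2t-t^2)$. After multiplication by $4a/a_2$, this becomes $4(3a+1)+b^3t^2=4ab(2t-t^2)$, which is $\chi_a(t)=0$.

In the variables $(\zeta_1,\zeta_2,\beta)$, take $A_0=0$ and the constraints
$$\beta^2=1,\qquad 2\sqrt{a_1}\,\beta\zeta_j=0,\qquad 2\sqrt{a_2}\,\beta\zeta_j\le1\qquad(j=1,2).$$
Then $\mathcal F=\{(0,0,\pm1)\}$ and LICQ holds. On $\mathcal F$, we have $J^TJ=\operatorname{diag}(a,a,1)$, so $\bar a=a$.

Identify each pair of coordinates indexed by $j$ with one complex number. For small $\epsilon>0$, put $E^r=\epsilon e^{i\omega r}$ and define
$$x_\beta^r=y_\beta^r=1,\qquad x_\zeta^r=\tfrac12D(1+W)E^r,\qquad y_\zeta^r=\tfrac12D(1-W)E^r,$$
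$$\mu_\zeta^r=\rho\sqrt{a_1}\,E^r,\qquad \nu_\zeta^r=\rho WE^r,\qquad \lambda^r=0,\qquad s^r=1+i-\sqrt{a_2}\,DE^r .$$
Both slacks are positive, and substitution verifies the slack and multiplier updates.

For the step from $r-1$ to $r$, the $\zeta$-components of the gradients of the $x$- and $y$-subproblems are, respectively,
$$\rho\big(2WE^r-bDy_\zeta^r\big)\qquad\text{and}\qquad\rho\big(a_1+a_2D^2-W\big)E^r .$$
They vanish by (5.1) and the definition of $W$. The corresponding $\beta$-components are
$$\mu_\beta+\nu_\beta+\rho\operatorname{Re}\Big[\big(WE^r-aDy_\zeta^r\big)\overline{y_\zeta^{r-1}}\Big]\qquad\text{and}\qquad\mu_\beta-\nu_\beta+\rho\operatorname{Re}\Big[WE^r\,\overline{x_\zeta^r}\Big].$$
The two real parts are $O(\epsilon^2)$ and independent of $r$. Hence there are constants $\mu_\beta,\nu_\beta=O(\rho\epsilon^2)$ that make both expressions zero. The dual updates preserve these constants, because their residuals vanish.

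The subproblems are strongly convex, so this sequence is exactly the run of (3.1). It is bounded and admissible, with $R_0+\operatorname{dist}(y^0,\mathcal F)=O(\epsilon)$. However, $x_\zeta^r+y_\zeta^r=DE^r$ does not converge. ■

### B. Summable Reciprocal Penalties

*Proposition V.2:* Suppose that Assumption IV.1 holds and $\bar a<a_*$. Let $\hat x\in\mathcal F$ be a point that is not KKT. Start (3.1) at $x^0=y^0=\hat x$, with $s^0=-g(\hat x,\hat x)$ and zero multipliers. If the penalties satisfy the conditions of Theorem IV.7 and $\sum_r1/\rho^r$ is sufficiently small, then the multipliers are bounded and the primal sequence converges to a nonstationary point.

*Proof:* Here $R_0\le C/\rho^0$, so Theorem IV.7 applies. Summing (4.11) over the blocks and using (4.7) and (4.9) gives
$$\|x^*-\hat x\|\le C\sum_rR_r\le C\sum_r1/\rho^r,$$
where $C$ is independent of the schedule. Under Assumption IV.1, KKT multipliers are uniformly bounded, so the set of KKT points is closed. A point sufficiently close to $\hat x$ is therefore not KKT. ■

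For example, minimize $x_1^2$ on the unit circle, with $\kappa_1=1$ and $\hat x=(1,1)/\sqrt2$. Take $\rho^r=\rho^0\alpha^r$ with $1<\alpha\le1+\delta$ and large $\rho^0$. The multipliers are bounded, and both $\sum_r1/\rho^r$ and $\sum_r\rho^{r+1}/(\rho^r)^2$ are finite. All hypotheses of [1, Th. IV.4] thus hold, but the limit is not stationary.

## VI. Conclusion

This article analyzed the three-block ADMM of [1] on QCQPs with a compact feasible set satisfying LICQ. For weights below $a_*$, large constant penalties and nearly feasible starts with small scaled multipliers give bounded multipliers, convergence to a KKT point, and $O(\epsilon^{-2})$ complexity. Slowly increasing penalties also give a KKT limit when their reciprocals have infinite sum. The threshold $a_*$ cannot be enlarged for this class.

Two limitations remain. The tolerance $\delta$ is obtained by compactness and is not explicit. In addition, LICQ excludes some mixed-integer encodings, including the waypoint constraints in [1]. Extending the analysis to such degenerate constraints is left open.
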